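\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\title{Exponential Instability and the Absence of Convergence Rates for Network Consensus in the Wasserstein Space}
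\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that repeatedly replace their probability measures by local Wasserstein barycenters are known to reach consensus. On the real line their disagreement never increases and decays exponentially. We show that, in every dimension $d\ge2$, the same protocol can amplify disagreement exponentially. There is a constant, positive, doubly stochastic weight matrix for which arbitrarily small $C^q$ perturbations of a common density grow into disagreement of a fixed size. The same happens for the equal-neighbor rule on a periodic sequence of undirected graphs. Consequently, the consensus theorem admits no rate of convergence, even for compactly supported $C^q$ densities. We also identify the estimate that takes the place of a rate: the disagreement is always square summable in time, and on these networks it can dominate any prescribed square-summable sequence.
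\end{abstract}

\section{Introduction}
In the \emph{consensus problem}, agents try to arrive at a common state by averaging with their neighbors. The Euclidean theory \cite{DeGroot,JLM,Moreau} gives much more than convergence. The diameter of the set of states never increases, so an approximate agreement is never lost. For linear averaging under the usual assumptions on connectivity and weights, the diameter also decays at an exponential rate that depends only on the network. These two facts tell the user when the iteration may be stopped.

For agents whose states are probability measures, Bishop and Doucet \cite{BD} proposed averaging by the Wasserstein barycenter \cite{AC}. They proved convergence on the real line, with an exponential rate on fixed networks. In that case the quantile functions evolve linearly, and the Euclidean theory applies. A randomized pairwise protocol on $\bR^d$ was analyzed in \cite{CB} for particular classes of measures or graphs. Jung and Jung \cite{JJ} then proved convergence in every dimension, for absolutely continuous measures on switching networks. Their tool is the Wasserstein Jensen inequality \cite{KP}, and their theorem provides neither a rate nor stability. More recently, Nguyen and Uribe \cite{NU} proved linear contraction of barycenter consensus with symmetric weights on small convex domains in manifolds of bounded, possibly positive, curvature. This does not cover $\cP_2(\bR^d)$, whose curvature has no upper bound when $d\ge2$.

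This paper asks whether the convergence in \cite{JJ} is stable, and how fast it is. We prove that a consensus state can be exponentially unstable and that there is no rate at all. Jensen's inequality implies that the disagreement is square summable, and we show that this bound is exact. These conclusions hold on a complete graph with constant positive weights, where in dimension one the disagreement would contract by a fixed factor at every step. To our knowledge, no such instability of the protocol was previously known.

The mechanism resembles a row of dominoes of increasing size. The common measure consists of concentric regular polygons, each slightly larger and twice as heavy as the previous one. Initially the agents disagree only about the angular position of tiny polygons near the center. Optimal transport routes this disagreement through the next polygon. After finitely many averages, the agents disagree in the same way about that polygon, and the process repeats. The errors of one round are absorbed by the larger scale of the next.

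Several ideas come from elsewhere. The disagreement we use is a version of the twisted states of oscillator rings \cite{WSG}, and it reflects the holonomy of optimal transport \cite{AG}. We use Birkhoff's curve shortening \cite{Birkhoff} and the local optimality of couplings of discrete measures \cite[Section 6]{CSS}. The strategy of a finite circuit that produces a rescaled copy of its input is in the spirit of Tao's construction for an averaged Navier--Stokes equation \cite{Tao}.

Section~\ref{sec:pre} describes the protocol and states the results. Section~\ref{sec:aux} collects the facts on optimal transport that we need. Section~\ref{sec:proof} contains the construction and the proofs, and Section~\ref{sec:conclusion} concludes.

\section{The Consensus Protocol and Main Results}\label{sec:pre}
Write $\cP_2(\bR^d)$ for the probability measures with finite second moment $V_2(\mu)=\int|x|^2\,d\mu$, and $\cP_{2,ac}(\bR^d)$ for the absolutely continuous ones. The distance $W_2(\mu,\nu)$ is the minimum of $(\bE|X-X'|^2)^{1/2}$ over couplings $X\sim\mu$, $X'\sim\nu$. A minimizer is an \emph{optimal coupling}, and its law is an \emph{optimal plan}. Minimizing the essential supremum of $|X-X'|$ instead defines $W_\infty$.

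Consider agents $\cV=\{1,\dots,n\}$, $n\ge2$. At each time $t\in\bN_0=\{0,1,\dots\}$ they are linked by an undirected graph with neighbor sets $\cN_i(t)\ni i$. The weight matrix $\bW(t)=[w_{ij}(t)]$ is row stochastic, and $w_{ij}(t)>0$ exactly when $j\in\cN_i(t)$. Starting from $\mu_i(0)\in\cP_{2,ac}(\bR^d)$, the agents follow
\begin{equation}\label{update}
\mu_i(t+1)=\underset{\nu\in\cP_2(\bR^d)}{\operatorname{argmin}}\sum_{j\in\cN_i(t)}w_{ij}(t)W_2^2(\mu_j(t),\nu).
\end{equation}

\begin{definition}
The network is \emph{admissible} if all positive weights are at least some $\delta>0$, and time can be divided into intervals of length at most some $L<\infty$, on each of which the union of the graphs is connected.
\end{definition}

These are the assumptions of \cite{JJ}. Define the \emph{disagreement} and the largest second moment by
\[
D(t)=\max_{i,j\in\cV}W_2(\mu_i(t),\mu_j(t)),\qquad V_2^{\max}(t)=\max_{i\in\cV}V_2(\mu_i(t)).
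\]
By \cite[Theorems 2.3 and 2.4]{JJ}, $D(t)\to0$ on every admissible network. If the data have a finite moment of order greater than two, the measures converge in $W_2$ to a common limit $\mu^*$. Our first result shows what can happen before they do.

\begin{theorem}\label{thm_unstable}
Let $d\ge2$ and $q\in\bN_0$. There is an admissible network of each of the types
\begin{enumerate}[(A)]
\item the graph is complete, and $\bW(t)$ is a constant doubly stochastic matrix with positive entries;
\item the graphs are periodic in time, $L=2$, and the weights are symmetric and given by $w_{ij}(t)=1/|\cN_i(t)|$ for $j\in\cN_i(t)$;
\end{enumerate}
with the following property. There are constants $\Lambda>1$ and $c,C>0$, and probability densities $f,f_i^N\in C^q(\bR^d)$, for $i\in\cV$ and $N\in\bN_0$, all supported in the closed unit ball, such that
\[
\lim_{N\to\infty}\max_{i\in\cV}\|f_i^N-f\|_{C^q}=0,
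\]
and the solution of \eqref{update} with initial densities $f_1^N,\dots,f_n^N$ satisfies
\begin{equation}\label{eq_growth}
c\,\Lambda^{t-N}\le D(t)\le C\,\Lambda^{t-N}\qquad\text{for }0\le t\le N.
\end{equation}
\end{theorem}

The network does not depend on $N$. Thus the same agents can agree to any prescribed accuracy for any prescribed length of time, and afterwards disagree by $c$. Type (B) is the nearest-neighbor rule of \cite{JLM}.

The second result determines how large the sequence $D(t)$ can be.

\begin{theorem}\label{thm_l2}
\begin{enumerate}[(i)]
\item On every admissible network, in every dimension,
\[
\sum_{t=0}^\infty D(t)^2\le4H^2\delta^{-H-1}V_2^{\max}(0),\qquad H=2L(n-1).
\]
\item Let $d\ge2$ and take either network of Theorem~\ref{thm_unstable}. There is a constant $C$ such that, for every positive square-summable sequence $(a_t)$, some initial measures in $\cP_{2,ac}(\bR^d)$ satisfy
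\[
V_2^{\max}(0)\le C\sum_{t=0}^\infty a_t^2\qquad\text{and}\qquad D(t)\ge a_t\quad\text{for all }t\in\bN_0.
\]
\end{enumerate}
\end{theorem}

Part (i) is a quantitative form of the argument in \cite{JJ}. The main point is its converse (ii). Regularity and compact support of the data do not restore a rate.

\begin{corollary}\label{cor_norate}
Take either network of Theorem~\ref{thm_unstable}, and let $\psi(t)>0$ tend to zero. There are initial densities of class $C^q$, supported in the closed unit ball, for which
\begin{equation}\label{eq_norate}
\limsup_{t\to\infty}D(t)/\psi(t)=\infty.
\end{equation}
Moreover, \eqref{eq_norate} holds on a dense $G_\delta$ subset of the space of $n$-tuples of probability densities in $L^1((1+|x|^2)\,dx)$.
\end{corollary}

Since $\max_iW_2(\mu_i(t),\mu^*)\ge D(t)/2$, the distance to the limit has no rate either. One cannot require the weights in Theorem~\ref{thm_unstable} to be both constant and symmetric; see Remark~\ref{rmk_sym}.

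\section{Auxiliary results}\label{sec:aux}
We use gluing of couplings and the following standard facts \cite[Chapters 5 and 6]{AGS}. For a continuous nonnegative cost $c$, the support of an optimal plan of finite cost is cyclically monotone. This means that any of its points $(x_1,y_1),\dots,(x_p,y_p)$ satisfy
\[
\sum_ic(x_i,y_i)\le\sum_ic(x_i,y_{i-1}),\qquad y_0=y_p.
\]
For the quadratic cost on $\cP_2(\bR^d)$ this property is also sufficient for optimality. In particular, an optimal coupling remains optimal after conditioning on an event.

\begin{proposition}\label{prop_bar}
Let $\mu_1,\dots,\mu_n\in\cP_{2,ac}(\bR^d)$, $n\ge2$, and let $w_i>0$ have sum one. The barycenter $\bar\mu$ is unique and absolutely continuous. Among couplings $X_i\sim\mu_i$, with $Y=\sum_iw_iX_i$, the quantity
\begin{equation}\label{eq_multi}
\sum_iw_i\bE|X_i-Y|^2=\sum_{i<j}w_iw_j\bE|X_i-X_j|^2=\sum_iw_iV_2(\mu_i)-\bE|Y|^2
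\end{equation}
has a minimizer. For every minimizer, $Y\sim\bar\mu$, and the couplings $(Y,X_i)$ and $(Y_i,X_i)$ are optimal, where $Y_i=(Y-w_iX_i)/(1-w_i)$.
\end{proposition}

\begin{proof}
Existence, uniqueness and the assertions on $Y$ and $(Y,X_i)$ are in \cite[Sections 3 and 4]{AC}. If $(Y_i,X_i)$ were not optimal, we could recouple $X_i$ to the other variables so as to increase $\bE\langle Y_i,X_i\rangle$. This would increase $\bE|Y|^2$, contradicting minimality. Monotonicity of the support of $(Y_i,X_i)$ shows that $X_i$ is a $w_i^{-1}$-Lipschitz function of $Y$. Hence $\bar\mu$ gives no mass to Lebesgue null sets.
\end{proof}

The next lemma allows us to run several solutions side by side.

\begin{lemma}\label{lem_sep}
Let $\delta\le1/2$, and let $B_k$ be countably many closed balls of radii $r_k>0$ with
\[
\operatorname{dist}(B_k,B_{k'})\ge3\delta^{-1}\max(r_k,r_{k'})\qquad(k\ne k').
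\]
Suppose that $\mu_i=\sum_kp_k\mu_i^k\in\cP_{2,ac}(\bR^d)$, where $p_k>0$ and $\mu_i^k$ is a probability measure on $B_k$. For weights $w_i\ge\delta$, the barycenter of the $\mu_i$ is $\sum_kp_k\bar\mu^k$, where $\bar\mu^k$ is the barycenter of the $\mu_i^k$ and is supported in $B_k$. Also,
\[
W_2^2(\mu_i,\mu_j)=\sum_kp_kW_2^2(\mu_i^k,\mu_j^k).
\]
\end{lemma}

\begin{proof}
Take a minimizer of \eqref{eq_multi}, and let $E$ be the event that the $X_i$ do not all lie in one ball. The number $p_k'=\bP(E,\,X_i\in B_k)$ does not depend on $i$. By the second expression in \eqref{eq_multi}, the cost incurred on $E$ is at least $9\sum_kp_k'r_k^2$. Recoupling this mass within the balls costs at most $\sum_kp_k'r_k^2$. Thus $\bP(E)=0$, and the problem splits over the balls, which are convex. The last assertion is the case of two measures with equal weights.
\end{proof}

Call a pair $(\alpha,\beta)$ of finitely supported probability measures \emph{rigid} if it has only one optimal plan. If $(A,A')$ has that plan as its law, let $[\alpha,\beta]_s$ be the law of $(1-s)A+sA'$. For measures of equal finite mass, these notions and $W_\infty$ are understood through normalization.

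\begin{lemma}\label{lem_rigid}
For each rigid pair there is $\rho(\alpha,\beta)=\rho(\beta,\alpha)>0$ with the following property. If $(X,X')$ is an optimal coupling, $A\sim\alpha$, $A'\sim\beta$, and almost surely
\[
|X-A|,\ |X'-A'|\le\rho(\alpha,\beta),
\]
then $(A,A')$ is optimal.
\end{lemma}

\begin{proof}
Only finitely many cycles of distinct points of $\operatorname{supp}\alpha\times\operatorname{supp}\beta$ violate cyclical monotonicity. Choose $\rho$ so that every violation persists when each coordinate moves by at most $\rho$. If $(A,A')$ were not optimal, its support would contain one of these cycles. The support of $(X,X')$ would then fail to be cyclically monotone.
\end{proof}

We now introduce the planar geometry of the construction. Identify $\bR^2$ with $\mathbb C$. For a large integer $m$, set
\[
h=\frac1{20},\quad \ell=\frac{2\pi}m,\quad \omega=e^{\ii\ell},\quad \zeta=e^{\ell(h+\ii/3)},\quad R=|\zeta|=e^{h\ell},\quad \kappa=\frac{h\ell}{40}.
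\]
Define
\[
[z]=\frac1m\sum_{p=0}^{m-1}\delta_{\omega^pz},\qquad \sigma=\sum_{j\le-1}2^j[\zeta^j].
\]
We call $2^j[\zeta^j]$ the $j$th \emph{layer} of the probability measure $\sigma$. The unstable consensus state will be a smoothing of $\sigma$.

A measure is \emph{invariant} if it is preserved by multiplication by $\omega$. Put $\dd(z,z')=\min_p|z-\omega^pz'|$. Given any coupling of two invariant measures, rotate the second variable by a power of $\omega$ that realizes $\dd$, and then rotate both by an independent uniform power of $\omega$. The marginals are unchanged. It follows that an optimal coupling $(X,X')$ of invariant measures is also optimal for $\dd^2$, and that $|X-X'|=\dd(X,X')$ almost surely. In particular,
\begin{equation}\label{eq_angle}
\text{the angle between $X$ and $X'$ is at most $\ell/2$ when both are nonzero.}
\end{equation}

\begin{lemma}\label{lem_radial}
Let $m$ be large, and let $(U,U')$ be an optimal coupling of invariant measures with $U\ne0$ almost surely. If $\bP(|U|\le a)\le\bP(|U'|\le6a)$ for all $a>0$, then $|U'|\le24|U|$ almost surely.
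\end{lemma}

\begin{proof}
For two points $(u,u')$, $(v,v')$ of the support, monotonicity for $\dd^2$ gives
\[
|u||u'|+|v||v'|\ge\cos(\ell/2)\bigl(|u||v'|+|v||u'|\bigr).
\]
This excludes having both $|v|>2|u|$ and $|v'|<|u'|/2$. Indeed, divide by $|v||u'|$ and use $(a+b)/(1+ab)\le4/5$ for $a,b\in[0,1/2]$.

Suppose that $|u'|>24|u|>0$. The event $\{|U|\le2|u|\}$ then contains $\{|U'|<|u'|/2\}$ up to a null set. It also contains the disjoint event that $(U,U')$ lies in a small neighborhood of $(u,u')$, which has positive probability. Therefore
\[
\bP(|U'|<|u'|/2)<\bP(|U|\le2|u|)\le\bP(|U'|\le12|u|),
\]
which is impossible.
\end{proof}

For $j\le-1$, let $O_j$ be the union of the $m$ closed discs of radius $2\kappa R^j$ centered at the atoms of layer $j$. For integers $k$ and $J\ge1$, let
\[
B_{k,J}=\{z:R^{k-J-1/2}\le|z|\le R^{k+J+1/2}\}.
\]
An invariant probability measure is \emph{$(k,J)$-adapted} if it gives mass $2^j$ to each $O_j$ with $|j-k|>J$, and its remaining mass lies in $B_{k,J}$. This property persists when $J$ is increased. The next lemma shows that a disturbance near layer $k$ affects only a bounded number of layers.

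\begin{lemma}\label{lem_local}
For every $J$ there is an integer $J^+>J$, independent of $m$ and $k$, such that the following holds for all large $m$. Let $(X,X')$ be an optimal coupling of two $(k,J)$-adapted measures. Then, almost surely, each disc of each $O_j$ with $|j-k|>J^+$ contains either both of $X,X'$ or neither.
\end{lemma}

\begin{proof}
Call $B=B_{k,J}$ and the sets $O_j$ with $|j-k|>J$ \emph{cells}. Draw an arrow $E\to E'$ between cells if $\bP(X\in E,X'\in E')>0$. Every arrow lies on a finite cycle. To see this, note that no mass leaves the set of cells reachable from its head. Both marginals give this set the same mass, so no mass enters it either.

Consider a cycle of distinct cells $E_1,\dots,E_p$ with $p\ge2$, indexed cyclically. Choose points $(z_i,z_i')\in E_i\times E_{i+1}$ in the support, and let $g_i=\bigl||z_i|-|z_i'|\bigr|$. With diameters taken in $\dd$, cyclical monotonicity gives
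\[
\sum_ig_i^2\le\sum_i\dd(z_i,z_i')^2\le\sum_i(\diam E_i)^2.
\]
If $E_i=O_j$, every other cell avoids the annulus $R^{j-1/2}<|z|<R^{j+1/2}$. Hence, for large $m$,
\[
g_i\ge h\ell R^j/3,\qquad \diam E_i\le h\ell R^j/10\le\tfrac3{10}g_i.
\]
So the cycle contains $B$, say $E_1=B$, and
\[
\sum_ig_i^2\le2(\diam B)^2\le C_J\ell^2R^{2k},
\]
where $C_J$ depends only on $J$. At most $N_J=\lceil36C_J/h^2\rceil$ cells $O_j$ of the cycle can therefore have $R^j\ge R^k/2$.

On the other hand, for $1\le i<p$,
\[
\bigl||z_{i+1}|-|z_i|\bigr|\le g_i+g_{i+1}\le2\sqrt{C_J}\,\ell R^k.
\]
Thus $|z_i|=R^k(1+O(\ell))$ for $i\le\min(p,N_J+2)$, with a constant depending only on $J$. For large $m$ this forces $p\le N_J+1$. Every $O_j$ in the cycle then satisfies $R^{j-k}=1+O(\ell)$. Since $R=e^{h\ell}$, this bounds $|j-k|$ by some $J^+$.

Finally, if $X,X'\in O_j$, then $|X-X'|=\dd(X,X')\le h\ell R^j/10$, so they lie in the same disc.
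\end{proof}

\section{Proof of main results}\label{sec:proof}
We work in the plane until the last step of the proof of Theorem~\ref{thm_unstable}. Fix the absolute constants
\[
J_1=2^+,\qquad K=(J_1+1)^+
\]
given by Lemma~\ref{lem_local}. Then fix $m$ so large that $R^{q+2}\le\sqrt2$ and that the finitely many assertions below requiring large $m$ hold.

We first study a finite model of the layers near the disagreement. Put
\[
\Sigma=\sum_{|j|\le K,\ j\ne0,1}2^j[\zeta^j],\qquad \cA=\{z:R^{-1/4}\le|z|\le R^{5/4}\}.
\]
A \emph{model measure} is one of the form
\[
\langle Z\rangle=\Sigma+[z_0]+[z_1]+[z_2],\qquad Z=(z_0,z_1,z_2)\in\cA^3.
\]
For $s\in[0,1]$, let $P(s)=1-s+s\omega$ and
\[
\alpha_s=\langle P(s),\zeta,\zeta\rangle,\qquad \beta_s=\langle1,\zeta P(s),\zeta P(s)\rangle.
\]
Both families are closed loops with the same base point. Along the first, each atom of layer $0$ slides to the next vertex of its polygon. Along the second, the atoms of layer $1$ do so. Our aim is to produce the second loop from the first by averaging.

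The first lemma shows how layer $1$ is set in motion. Let $b_\pm=P(\frac13\pm\frac1{10})$ and
\[
Z_0=(b_-,\zeta,\zeta),\qquad Z_1=(\zeta,\zeta,b_+),\qquad Z_2=(\zeta,\zeta,\omega).
\]
Note that $\langle Z_0\rangle=\alpha_{7/30}$ and $\langle Z_1\rangle=\alpha_{13/30}$. We use the rescaled coordinate $(z-1)/\ell$. In this coordinate, as $m\to\infty$,
\begin{equation}\label{eq_blowup}
P(s)\longrightarrow\ii s,\qquad \omega^p\zeta^j\longrightarrow jh+\ii(p+j/3).
\end{equation}

\begin{lemma}\label{lem_capture}
The pair $(\langle Z_0\rangle,\langle Z_1\rangle)$ is rigid, and its interpolants are $\langle(1-s)Z_0+sZ_1\rangle$.
\end{lemma}

\begin{proof}
Let $c_\pm=|b_\pm-\zeta|^2=\ell^2(1/80+o(1))$. The point $\zeta$ is the unique atom of $\Sigma+2[\zeta]$ nearest to $b_\pm$. Indeed, by \eqref{eq_blowup}, any other atom with $p+j/3=1/3$ has $|j|\ge2$. All remaining atoms are at rescaled distance at least $7/30-o(1)$. Moreover,
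\[
\dd(b_-,b_+)^2=\ell^2(1/25+o(1))>c_-+c_+.
\]
Let $G_\pm=\{\omega^pb_\pm:0\le p<m\}$. For atoms $z$ of $\langle Z_0\rangle$ and $z'$ of $\langle Z_1\rangle$, we obtain
\[
|z-z'|^2\ge c_-\mathbf 1_{G_-}(z)+c_+\mathbf 1_{G_+}(z').
\]
Equality holds exactly for the pairs $(\omega^pb_-,\omega^p\zeta)$ and $(\omega^p\zeta,\omega^pb_+)$, and for $z=z'$. The integral of the right side is the same for all plans. Exactly one plan is concentrated on these pairs: it sends $\omega^pb_-$ to $\omega^p\zeta$, sends half the mass of $\omega^p\zeta$ to $\omega^pb_+$, and fixes the rest.
\end{proof}

Regard $\langle Z\rangle$ as a system of labeled particles, namely the atoms of $\Sigma$ and the $3m$ points $\omega^pz_i$. Call a compact convex set $\Omega\subset\cA^3$ a \emph{chart} if there is $\lambda>0$ such that, whenever $Z,Z'\in\Omega$ and $|Z-Z'|\le\lambda$, the plan preserving labels is the only optimal plan between $\langle Z\rangle$ and $\langle Z'\rangle$.

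Let $S(z_0,z_1,z_2)=(z_1,z_2,\omega z_0)$. Then $\langle SZ\rangle=\langle Z\rangle$ and $S^3Z=\omega Z$. Define
\begin{align*}
\Omega_1&=\operatorname{conv}\bigl(\{S^aZ_b:0\le a,b\le2\}\cup\{\omega Z_0\}\bigr),\\
\Omega_2&=\bigl\{(u,v,v):u\in\operatorname{conv}\{1,\omega,\omega^2\},\ v\in\operatorname{conv}\{\zeta,\omega\zeta\}\bigr\}.
\end{align*}

\begin{lemma}\label{lem_charts}
The sets $\Omega_1$ and $\Omega_2$ are charts.
\end{lemma}

\begin{proof}
On both sets the rescaled coordinates are bounded and have real parts in $[-o(1),h+o(1)]$. Hence both sets lie in $\cA^3$, and no moving particle meets an atom of $\Sigma$.

It suffices to verify two conditions. First, no three particles coincide. Second, if two particles coincide somewhere in the set, then any two nonzero values of their difference on the set have positive inner product. To see that this suffices, fix $Z^*$ in the set and apply Lemma~\ref{lem_rigid} to $(\langle Z^*\rangle,\langle Z^*\rangle)$. For $Z,Z'$ near $Z^*$, every optimal plan respects the groups of particles that coincide at $Z^*$. Each group is a single particle or two particles of equal mass. In the latter case, if their difference vanishes at $Z$ or $Z'$, there is only one plan on the group. Otherwise the positive inner product makes the labeled plan uniquely optimal. Compactness gives a uniform $\lambda$.

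On $\Omega_2$ we have $|u|<|v|$. The only coincidences are $\omega^pz_1=\omega^pz_2$, and these hold identically.

For $\Omega_1$, extend each triple by $z_{i+3}=\omega z_i$. The limits of $\ell^{-1}(z_1-z_0,\,z_2-z_1,\,z_3-z_2)$ at $Z_0,Z_1,Z_2$ are, respectively,
\[
\bigl(h+\tfrac{\ii}{10},\,0,\,-h+\tfrac{9\ii}{10}\bigr),\quad
\bigl(0,\,-h+\tfrac{\ii}{10},\,h+\tfrac{9\ii}{10}\bigr),\quad
\bigl(0,\,-h+\tfrac{2\ii}3,\,h+\tfrac{\ii}3\bigr).
\]
The zero entries vanish for every $m$. At the other generating points, the limits are cyclic permutations of these triples. The cone $\Gamma=\{0\}\cup\{z:|\operatorname{Re}z|<\operatorname{Im}z\}$ is convex. So for large $m$, throughout $\Omega_1$,
\[
z_{i+1}-z_i\in\Gamma,\qquad \operatorname{Im}(z_{i+2}-z_i)\ge\ell/20\qquad(i=0,1,2).
\]
Choose arguments with $\arg z_{i+3}=\arg z_i+\ell$ and $\arg z_i=\operatorname{Im}z_i+O(\ell^2)$ for $0\le i\le4$. Then $\arg z_{i+2}>\arg z_i$ for all $i$. Every integer greater than one is a sum of twos and threes, so
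\[
0<\arg z_{i+a}-\arg z_i<2\pi\qquad\text{for }2\le a\le3m-2.
\]
Only consecutive particles can therefore coincide. Their difference stays in a fixed rotation of $\Gamma$, whose nonzero elements have positive inner products.
\end{proof}

We next keep track of errors in a sequence of averages. Set $r_*=\kappa R^{-K}$. Since $\Omega_2$ is a chart, we can fix an even $M$ such that each pair $(\alpha_{i/M},\alpha_{(i+1)/M})$ is rigid and has the intermediate $\alpha_s$ as its interpolants.

\begin{definition}
An \emph{entry} is a pair $(\gamma,e)$ consisting of a model measure and a \emph{radius} $e\in(0,r_*)$. It \emph{follows} from entries $(\gamma_1,e_1)$ and $(\gamma_2,e_2)$ if one of two rules applies:
\begin{enumerate}[(a)]
\item $e>e_1+W_\infty(\gamma,\gamma_1)$. In this case only the first entry is used, and we put $s=0$.
\item $\gamma_1\ne\gamma_2$, the pair $(\gamma_1,\gamma_2)$ is rigid, $e_1,e_2<\rho(\gamma_1,\gamma_2)$, and for some $s\in[0,1]$,
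\[
\gamma=[\gamma_1,\gamma_2]_s,\qquad e>(1-s)e_1+se_2.
\]
\end{enumerate}
An \emph{$r$-scheme} is a finite list of entries that begins with $(\alpha_{i/M},r)$, $0\le i<M$, and in which each later entry follows from earlier ones. A model measure $\gamma$ is \emph{reachable} if there is $r_0\in(0,r_*]$ such that, whenever $0<r<e<r_0$, some $r$-scheme contains $(\gamma,e)$.
\end{definition}

Thus a reachable measure can be produced with an arbitrarily small loss of accuracy. Any two $r$-schemes can be merged. By rule (b), a model measure that interpolates a rigid pair of reachable measures is reachable. In particular, all $\alpha_s$ are reachable.

\begin{lemma}\label{lem_straight}
Let $\Omega$ be a chart and let $Z:[0,1]\to\Omega$ be continuous. If every $\langle Z(s)\rangle$ is reachable, then so is every $\langle(1-s)Z(0)+sZ(1)\rangle$.
\end{lemma}

\begin{proof}
Choose $I\ge2$ so that consecutive points $Z_i^0=Z(i/I)$ are at distance at most $\lambda/2$. Keep the two endpoints fixed and iterate
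\[
Z_i^{t+1}=\tfrac12(Z_{i-1}^t+Z_{i+1}^t),\qquad0<i<I.
\]
Each new difference of consecutive points is an average of two old ones. The bound $\lambda/2$ therefore persists, and every $\langle Z_i^t\rangle$ is reachable. This discrete heat equation converges to $Z_i^\infty=(1-i/I)Z(0)+(i/I)Z(1)$.

Put $\gamma_i=\langle Z_i^\infty\rangle$. The pairs $(\gamma_{i-1},\gamma_{i+1})$ are rigid with midpoints $\gamma_i$. Let $\rho_1$ be the minimum of $r_*$ and the numbers $\rho(\gamma_{i-1},\gamma_{i+1})$. Fix $t$ with $\max_i|Z_i^t-Z_i^\infty|<\rho_1/4$.

Let $r$ be small, and let $\phi_i$ be the infimum of the radii with which $\gamma_i$ occurs in $r$-schemes. Reachability of the finitely many $\langle Z_i^t\rangle$ and rule (a) give
\[
\phi_0,\phi_I\le r,\qquad \phi_i\le r+\rho_1/4<\rho_1.
\]
Rule (b) now gives $\phi_i\le(\phi_{i-1}+\phi_{i+1})/2$ for $0<i<I$. By the discrete maximum principle, $\phi_i\le r$ for all $i$. Hence the $\gamma_i$ are reachable. Interpolation between consecutive $\gamma_i$ gives the rest of the segment.
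\end{proof}

We can now pass from one layer to the next.

\begin{proposition}\label{prop_stages}
There are $r>0$, $T\ge2$, and finite lists of entries $\cS_0,\dots,\cS_T$ such that every entry of $\cS_{l+1}$ follows from entries of $\cS_l$, and
\[
\cS_0=\bigl((\alpha_{i/M},r)\bigr)_{0\le i<M},\qquad \cS_T=\bigl((\beta_{i/M},Rr)\bigr)_{0\le i<M}.
\]
\end{proposition}

\begin{proof}
Consider the polygonal path with vertices $Z_0,Z_1,Z_2,SZ_0$. The measures on its first segment are reachable by Lemma~\ref{lem_capture}. Those on the other two belong to the family $\alpha_s$. Follow this path by its images under $S$ and $S^2$. The result is a path in $\Omega_1$ from $Z_0$ to $\omega Z_0$ along which all measures are reachable. By Lemma~\ref{lem_straight}, the same is true along the straight segment from $Z_0$ to $\omega Z_0$.

That segment also lies in $\Omega_2$. It is the second segment of the polygonal path in $\Omega_2$ with vertices
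\[
(1,\zeta,\zeta),\quad Z_0,\quad\omega Z_0,\quad(\omega,\omega\zeta,\omega\zeta),\quad(1,\omega\zeta,\omega\zeta).
\]
The other three segments carry measures $\alpha_s$. A second application of Lemma~\ref{lem_straight} shows that every $\beta_s$ is reachable.

Since $R>1$, we can choose $r<e<Rr<r_*$ and an $r$-scheme that contains all $(\beta_{i/M},e)$. Write its length as $M+T-1$. For $0\le l<T$, let $\cS_l$ consist of its first $M+l$ entries, with their radii increased by $l\eta$. For small $\eta>0$, the strict inequalities in the rules are preserved. Entries carried over from one list to the next follow by rule (a), and so do the entries of $\cS_T$.
\end{proof}

We return from the model to the full measure $\sigma$. For $\gamma=\langle z_0,z_1,z_2\rangle$ and $k\le-2$, define the probability measure
\[
\gamma^{(k)}=\sum_{j\le-1,\ j\ne k,k+1}2^j[\zeta^j]+2^k\bigl([\zeta^kz_0]+[\zeta^kz_1]+[\zeta^kz_2]\bigr).
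\]
If $k\le-K-1$, its restriction to $\{R^{k-K}\le|z|\le R^{k+K}\}$ is a copy of $\gamma$, with positions multiplied by $\zeta^k$ and masses by $2^k$.

Let $\ve\in(0,\kappa)$ be a parameter. For an entry $(\gamma,e)$, let $\cU_k(\gamma,e)$ be the set of invariant, absolutely continuous probability measures $\mu$ that admit a coupling $X\sim\mu$, $A\sim\gamma^{(k)}$ with
\begin{equation}\label{eq_class}
|X-A|\le\min\{eR^k+\ve|A|,\ \kappa|A|\}\qquad\text{almost surely.}
\end{equation}
Since $\beta_s^{(k)}=\alpha_s^{(k+1)}$ for $k\le-3$, we have
\begin{equation}\label{eq_self}
\cU_k(\beta_s,Rr)=\cU_{k+1}(\alpha_s,r).
\end{equation}
The next lemma shows that a barycenter carries out each rule, even when all other agents receive small positive weights.

\begin{lemma}\label{lem_gate}
Suppose that $(\gamma,e)$ follows from $(\gamma_1,e_1)$ and $(\gamma_2,e_2)$, with parameter $s$. For all sufficiently small $\ve$, the following holds for every $k\le-K-1$ and $n\ge2$.

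Let $\mu_i\in\cU_{k_i}(\gamma_i,e_i)$ for $1\le i\le n$, where $|k_i-k|\le1$. Assume that $k_i=k$ for the entries used in the rule. The other entries are arbitrary. Let $w_i>0$ have sum one and satisfy
\[
|w_1-(1-s)|+|w_2-s|+\sum_{i\ge3}w_i\le\ve.
\]
Then the barycenter $\bar\mu$ belongs to $\cU_k(\gamma,e)$. If all $\mu_i$ have the same restriction to some $O_j$ with $j>k+K$, then $\bar\mu$ has that restriction too.
\end{lemma}

\begin{proof}
By exchanging the first two indices in rule (b), we may assume $s\le1/2$, so that $w_1\ge2/5$. Take $X_i$, $Y$ and $Y_2$ from Proposition~\ref{prop_bar}. After a common uniform random rotation by a power of $\omega$, all their laws are invariant. Glue variables $A_i\sim\gamma_i^{(k_i)}$ to the $X_i$ as in \eqref{eq_class}. Below, $C$ is independent of $\ve$, $k$, $n$ and the unused entries.

\emph{Step 1: the small weights cause small relative errors.}
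All $\mu_i$ are $(k,2)$-adapted. On each cell the modulus varies by a factor less than two, so $\bP(|X_1|\le a)\le\bP(|X_i|\le2a)$. By \eqref{eq_angle}, every $X_i$ makes an angle at most $\ell/2$ with $Y$. Projecting on the direction of $Y$ gives $|Y|\ge|X_1|/3$ and $|Y_2|\ge|X_1|/3$. Lemma~\ref{lem_radial} therefore applies to $(Y,X_i)$ and to $(Y_2,X_2)$, and yields
\[
|X_i|\le24|Y|,\qquad|X_2|\le24|Y_2|.
\]
Since $Y$ is a convex combination of $Y_2$ and $X_2$, we get $|X_i|\le576|Y_2|$ for all $i$. Now
\[
Y_2-X_1=\sum_{i\ge3}\frac{w_i}{1-w_2}(X_i-X_1),
\]
so $|Y_2-X_1|\le C\ve|Y_2|$. For small $\ve$ this implies
\begin{equation}\label{eq_loo}
|Y_2-X_1|\le C\ve|X_1|.
\end{equation}

\emph{Step 2: distant layers decouple.}
By \eqref{eq_class} and \eqref{eq_loo}, $|Y_2-A_1|\le2\kappa|A_1|$ for small $\ve$. Hence the law of $Y_2$ is $(k,2)$-adapted. By Lemma~\ref{lem_local}, either $Y_2$ and $X_2$ lie in one disc of some $O_j$ with $|j-k|>J_1$, or both lie in $B_{k,J_1}$. In the first case $Y$ lies in that disc. In the second, $Y\in B_{k,J_1+1}$, by \eqref{eq_angle} and $\cos(\ell/2)\ge R^{-1}$. So $\bar\mu$ is $(k,J_1+1)$-adapted.

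Apply Lemma~\ref{lem_local} again, now to each $(Y,X_i)$. Every disc of an $O_j$ with $|j-k|>K$ contains all or none of $Y,X_1,\dots,X_n$. Consequently, the event
\[
E=\{R^{k-K}\le|A_i|\le R^{k+K}\}
\]
is almost surely the same for all $i$, and off $E$ all the $A_i$ are equal. If the $\mu_i$ agree on one of these discs, minimality in \eqref{eq_multi} forces $X_1=\dots=X_n$ there. This proves the last assertion of the lemma.

\emph{Step 3: the error bound.}
We construct $A\sim\gamma^{(k)}$ such that $(Y,A)$ satisfies \eqref{eq_class}. Off $E$, let $A$ be the common value of the $A_i$. Then
\[
|Y-A|\le\sum_iw_i|X_i-A|\le\min\Bigl\{\sum_iw_ie_iR^{k_i}+\ve|A|,\ \kappa|A|\Bigr\}.
\]
This is enough, because for small $\ve$,
\[
\sum_iw_ie_iR^{k_i}\le\bigl((1-s)e_1+se_2+\ve Rr_*\bigr)R^k\le eR^k.
\]

On $E$ we have $|Y-(1-s)X_1-sX_2|\le C\ve R^k$. In case (b), we also have
\[
|Y_2-A_1|\le(e_1+C\ve)R^k,\qquad|X_2-A_2|\le(e_2+C\ve)R^k.
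\]
Condition on $E$ and divide all positions by $\zeta^k$. For small $\ve$, Lemma~\ref{lem_rigid} shows that $(A_1,A_2)$ becomes the optimal coupling of $\gamma_1$ and $\gamma_2$. Thus $A=(1-s)A_1+sA_2$ has the required law on $E$, and
\[
|Y-A|\le\bigl((1-s)e_1+se_2+C\ve\bigr)R^k\le eR^k.
\]
In case (a), glue $A$ to $A_1$ on $E$ by a rescaled coupling that realizes $W_\infty(\gamma,\gamma_1)$. Then
\[
|Y-A|\le\bigl(e_1+W_\infty(\gamma,\gamma_1)+C\ve\bigr)R^k\le eR^k.
\]
In both cases $eR^k\le\kappa R^{k-K}\le\kappa|A|$ on $E$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_unstable}]
\emph{Step 1: the network.}
Take one agent for each entry of each of the lists $\cS_0,\dots,\cS_{T-1}$ in Proposition~\ref{prop_stages}. Define a stochastic matrix $\bW^0$ as follows. An agent of $\cS_l$ with $l\ge1$ gives weights $1-s$ and $s$ to the entries of $\cS_{l-1}$ from which it follows. The agent $(\alpha_{i/M},r)$ of $\cS_0$ gives its weights in the same way to the entries of $\cS_{T-1}$ from which $(\beta_{i/M},Rr)$ follows.

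Fix $\ve$ so that Lemma~\ref{lem_gate} applies to these finitely many rules. Let $\bW$ be a stochastic matrix with positive rational entries such that $\sum_j|w_{ij}-w_{ij}^0|\le\ve$ for every $i$.

For an integer $u$, say that the system is in \emph{phase $u$} if each agent $(\gamma,e)\in\cS_l$ holds a measure in
\[
\cU_{\lfloor(u-l)/T\rfloor}(\gamma,e).
\]
The levels $\lfloor(u-l)/T\rfloor$, $0\le l<T$, differ by at most one. Put $u_*=-(K+1)T$. If $u<u_*$, one update takes phase $u$ to phase $u+1$. For the agents with $l\ge1$ this is Lemma~\ref{lem_gate}. For those with $l=0$ it follows from that lemma, \eqref{eq_self}, and
\[
\lfloor(u-T+1)/T\rfloor+1=\lfloor(u+1)/T\rfloor.
\]

\emph{Step 2: the initial data.}
Let $\xi$ have a smooth radial density supported in the unit disc. Smooth an atomic measure by spreading the mass of each atom $a$ according to the law of $a+\ve|a|\xi$. The smoothing of $\gamma^{(k)}$ belongs to $\cU_k(\gamma,e)$. The smoothing of layer $j$ has a density of $C^q$ norm at most
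\[
C2^jR^{-(q+2)j}\le C2^{j/2}.
\]
Hence the smoothing of $\sigma$ has a density $f\in C^q$, supported in the unit disc. By the same estimate, the smoothing of $\gamma^{(k)}$ differs from $f$ by at most $C2^{k/2}$ in $C^q$.

Given $N$, assign to the agent $(\gamma,e)\in\cS_l$ the smoothing of $\gamma^{(k)}$ with $k=\lfloor(u_*-N-l)/T\rfloor$. These densities $f_i^N$ tend to $f$ in $C^q$. By Step 1, at time $t\le N$ the system is in phase $u=u_*-N+t$.

\emph{Step 3: the disagreement.}
Let $k=\lfloor u/T\rfloor$. By induction and the last assertion of Lemma~\ref{lem_gate}, all agents agree on the sets $O_j$ with $j>k+K$. The remaining mass equals $2^{k+K+1}$ and lies in the disc of radius $R^{k+K+1}$. Thus $D(t)\le C2^{k/2}R^k$.

For the lower bound, compare the agents $(\alpha_0,r)$ and $(\alpha_{1/2},r)$ of $\cS_0$. The measure of the first is concentrated on $\bigcup_jO_j$. The second has mass $2^k$ within distance $\kappa R^k$ of the points $\omega^p\zeta^kP(1/2)$. These points have modulus $R^k\cos(\ell/2)$ and lie halfway between consecutive atoms of layer $k$. For large $m$, this mass is at distance at least $h\ell R^k/4$ from $\bigcup_jO_j$. Hence
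\[
D(t)\ge\tfrac14h\ell\,2^{k/2}R^k.
\]
Since $k=(t-N)/T+O(1)$, we obtain \eqref{eq_growth} with $\Lambda=(\sqrt2R)^{1/T}$.

\emph{Step 4: networks of types (A) and (B).}
The stationary probability vector of $\bW$ is positive and rational. Choose positive integers $n_i$ proportional to it such that all $n_iw_{ij}$ are integers. Then $\sum_in_iw_{ij}=n_j$. Replace agent $i$ by a set $Q_i$ of $n_i$ agents, all starting from $\mu_i(0)$.

For (A), let each member of $Q_i$ give weight $w_{ij}/n_j$ to each member of $Q_j$. This matrix is positive and doubly stochastic, and every member of $Q_i$ holds $\mu_i(t)$ at time $t$.

For (B), choose a permutation $\varphi$ of the new agents with $|\varphi(Q_i)\cap Q_j|=n_iw_{ij}$. It exists because this integer matrix has row sums $n_i$ and column sums $n_j$. Let the graph at time $t$ be the disjoint union of the complete graphs on the sets $\varphi^{t+1}(Q_i)$, with equal-neighbor weights. These weights are symmetric and periodic. Since
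\[
|\varphi^{t+1}(Q_i)\cap\varphi^t(Q_j)|=n_iw_{ij}>0,
\]
any two consecutive graphs have a connected union. The same identity shows by induction that every member of $\varphi^t(Q_i)$ holds $\mu_i(t)$ at time $t$. In both cases $D(t)$ is unchanged.

\emph{Step 5: higher dimensions.}
For $d>2$, replace each measure $\mu$ by $\mu\otimes\nu$, where $\nu$ has a fixed smooth compactly supported density on $\bR^{d-2}$. This preserves $W_2$ distances. Projection to the plane does not increase them, so the replacement also commutes with barycenters. A fixed dilation returns the supports to the unit ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_l2}]
(i) Put
\[
v_i(t)=V_2(\mu_i(t)),\qquad g_i(t)=\sum_jw_{ij}(t)W_2^2(\mu_i(t+1),\mu_j(t)),\qquad G(t)=\sum_ig_i(t).
\]
By \eqref{eq_multi}, $v(t+1)=\bW(t)v(t)-g(t)$.

For all $i,j,t$, there are agents $l_t=i,l_{t+1},\dots,l_{t+H}=j$ with $l_s\in\cN_{l_{s+1}}(s)$; see \cite[Lemma 4.2]{JJ}. Indeed, the set of agents reached from $i$ grows during each interval of joint connectivity until it equals $\cV$. Therefore every product of at least $H$ consecutive weight matrices has all entries at least $\delta^H$. Iterating the recursion for $v$ gives
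\[
0\le v_1(N)\le V_2^{\max}(0)-\delta^H\sum_{t<N-H}G(t),
\]
so $\sum_tG(t)\le\delta^{-H}V_2^{\max}(0)$.

Along each of these sequences, $W_2^2(\mu_{l_s}(s),\mu_{l_{s+1}}(s+1))\le G(s)/\delta$. Join any two agents at time $t$ to agent $1$ at time $t+H$. The triangle and Cauchy--Schwarz inequalities yield
\begin{equation}\label{eq_DG}
D(t)^2\le4H\delta^{-1}\sum_{s=t}^{t+H-1}G(s).
\end{equation}
Summation over $t$ proves (i).

(ii) We may assume $\delta\le1/2$. Let $c$ be the constant in \eqref{eq_growth}, let $\mathbf e$ be a unit vector, and set
\[
r_N=b\,2^N,\qquad x_N=10\delta^{-1}r_N\mathbf e,\qquad p_N=\frac{a_N^2}{c^2r_N^2}\qquad(N\in\bN_0),
\]
where $b>0$ is chosen so that $\sum_Np_N=1$. The balls with centers $x_N$ and radii $r_N$ satisfy the hypothesis of Lemma~\ref{lem_sep}. Let $\mu_i^N$ be the image of $f_i^N\,dx$ under $x\mapsto x_N+r_Nx$, and put $\mu_i(0)=\sum_Np_N\mu_i^N$. Then
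\[
V_2^{\max}(0)\le(11/\delta)^2\sum_Np_Nr_N^2=\Bigl(\frac{11}{c\delta}\Bigr)^2\sum_Na_N^2.
\]
By Lemma~\ref{lem_sep}, the components evolve independently. At time $N$, the $N$th component has disagreement at least $cr_N$. Hence $D(N)^2\ge p_Nc^2r_N^2=a_N^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_norate}]
Use the same superposition, now with
\[
r_k=\frac{\delta}{11}2^{-k},\qquad x_k=10\delta^{-1}r_k\mathbf e,\qquad p_k=b\,2^{-(d+q+1)k}\qquad(k\ge1),
\]
where $b$ normalizes the total mass. In the $k$th ball place the rescaled densities $f_i^{N_k}$, where $N_k$ increases so fast that $k\psi(N_k)\le c\sqrt{p_k}\,r_k$. All these balls lie in the unit ball. The $f_i^N$ are bounded in $C^q$ and $\sum_kp_kr_k^{-d-q}<\infty$, so the resulting densities are of class $C^q$. Lemma~\ref{lem_sep} gives $D(N_k)\ge k\psi(N_k)$.

For the second assertion, the space of tuples is complete, and convergence in it implies convergence in $W_2$. Barycenters depend continuously on the measures wherever they are unique \cite{LL}, so each $D(t)$ is continuous on this space. Hence the set of tuples with $D(t)>k\psi(t)$ for some $t\ge k$ is open.

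This set is also dense. Start with any compactly supported tuple. Mix it, with a small weight $p$, with a translate of $(f_i^N)$ lying in a fixed, sufficiently distant ball. The tuple changes by $O(p)$ uniformly in $N$, while $D(N)\ge c\sqrt p>k\psi(N)$ for large $N$. Intersecting over $k$ and applying Baire's theorem finishes the proof.
\end{proof}

\begin{remark}\label{rmk_sym}
Suppose that the weights of an admissible network are both constant and symmetric. Use $\mu_i(t)$ as a competitor in the definition of $\mu_i(t+2)$ and sum over $i$. This gives $G(t+1)\le G(t)$. Also $G(0)\le nD(0)^2$, so \eqref{eq_DG} yields $D(t)\le CD(0)$ for all $t$. Thus constant symmetric weights rule out \eqref{eq_growth}. By Theorem~\ref{thm_unstable}, neither property alone does.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
In dimension at least two, the standard assumptions on connectivity and weights guarantee that Wasserstein consensus is reached. We have shown that they guarantee neither stability nor any rate. A disagreement can reproduce itself at larger and larger scales, and square summability is the sharp general bound on its size.

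The number of agents in our construction is finite but has not been estimated, and we do not know the smallest number for which instability occurs. The construction also uses densities that vanish between the layers. Whether a consensus density that is smooth and bounded below on a convex domain can be unstable under smooth perturbations remains open.

\end{document}
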